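# Two Parameters Suffice for Natural Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replicator equation reaches the global minimum of every loss, but it stores one number per hypothesis. We determine how many parameters its least-squares approximation, Fisher-Rao natural gradient descent (FR-NGD), needs in order to keep this guarantee. The answer is two. On any countably generated hypothesis space with at least five hypotheses, we construct one real-analytic two-parameter family on which FR-NGD globally minimizes every integrable loss from almost every initialization. The family can also be made to follow the replicator dynamics in real time, and hence to output Bayesian posteriors, to any accuracy over any compact class of losses. For standard models the answer is the opposite: on $N$ hypotheses, every family definable in a polynomially bounded o-minimal structure needs all $N-1$ parameters. This includes exponential families, their mixtures, and graphical models with hidden variables.

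**Keywords:** natural selection · natural gradient · non-convex optimization · Bayesian inference · harmonic maps · o-minimality

## 1 Introduction

Natural selection does not get stuck. A population $\rho$ that contains every hypothesis and obeys the replicator equation

$$\dot\rho(h)=\rho(h)\big[\bar L-L(h)\big]$$

drives its average loss $\bar L$ to the global minimum of $L$, however rugged $L$ may be. The price is a state as large as the hypothesis space.

Raab, de Alfaro and Liu (2022) propose to avoid this price by confining $\rho$ to a parametric family. They prove that FR-NGD selects, at each instant, the available velocity closest to that of the replicator equation. They call this *conjugate natural selection* and advocate it for non-convex optimization and Bayesian inference. Both uses depend on where a trajectory goes, which a statement about velocities does not decide. An under-parameterized family discards part of the selective force at every moment.

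Can a small family keep the guarantees of the replicator equation anyway? We answer this with matching upper and lower bounds.

**Our main result is that one fixed family with two parameters globally minimizes every loss** (Theorem 1), even on a continuous hypothesis space. The family is real-analytic, its Fisher information is positive definite, and it is chosen before the loss. Two parameters also suffice to follow the replicator trajectory at the correct speed (Theorem 3). One parameter never suffices.

In contrast, **tame families admit no compression at all** (Theorem 2). If a semialgebraic or log-linear model has even one parameter fewer than the full simplex, then FR-NGD fails for an open set of losses and an open set of initializations.

### 1.1 Related Work

The least-squares property of natural gradients is also observed by Nurbekyan et al. (2022), and Harper (2009) relates the replicator equation to Bayes's rule. Existing global guarantees for under-parameterized natural gradients either carry an approximation error or tie the loss to the model. Müller et al. (2024) prove results of both kinds. For log-linear policies and an unweighted least-squares update, Mei et al. (2023) characterize the rewards for which convergence holds. We know of no earlier under-parameterized family that succeeds for all losses, nor of a sharp lower bound for a general class of nonlinear families.

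The closest work is by Yarotsky (2024). Given a distribution of targets in $\mathbf R^d$, he builds a hierarchical two-parameter model on which gradient flow for the squared loss, from a fixed start, learns the target with probability $1-\varepsilon$. He also shows that a non-degenerate model must miss an open set of targets. Our objective is linear in the model, and the model dictates the metric. In this setting we obtain *every* loss in an infinite-dimensional space, and we control the trajectory as well as its limit. Yarotsky rules out Pfaffian models because the closure of their image is a null set. That argument is unavailable here: only $N$ vertices must be reached, and a two-parameter discretized Gaussian approaches them all.

Our construction borrows ideas from geometry. Saddle surfaces made of thin branching tubes go back to Rozendorn (1961), and bounded surfaces built by successive harmonic approximation appear in Nadirashvili (1996). Lang (2015), following Krichever, approximates balanced graphs by harmonic maps with logarithmic poles. Our lower bound uses an almost monotone ratio, in the spirit of the control functions of Kurdyka et al. (2000).

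## 2 Preliminaries

### 2.1 Setting

Hypotheses form a probability space $(\mathcal H,\mu)$ with a countably generated $\sigma$-algebra, for example $\mathbf R^d$ with a Gaussian measure. We represent distributions by their densities with respect to the prior $\mu$.

| Symbol | Meaning |
|---|---|
| $N$ | the number of hypotheses, $\dim L^\infty(\mu)$, possibly infinite |
| $\langle f,g\rangle$ | $\int fg\,d\mu$ |
| $\mathcal P$ | densities bounded above and away from zero, as a subset of $L^\infty(\mu)$ |
| $L$, $L_{\min}$ | a loss and its essential infimum |
| $\bar L$ | the average loss $\langle L,\rho\rangle$ |
| $\mathcal T_\theta$ | the span of the constants and the scores $\partial_i\log\rho_\theta$ |
| $\mathcal I(\theta)$ | the Fisher information, i.e., the covariance of the scores |

A *family* with $n$ parameters is a $C^1$ map $\theta\mapsto\rho_\theta$ from a non-empty open set $\Theta\subseteq\mathbf R^n$ to $\mathcal P$. It is *regular* if it is $C^2$ and $\mathcal I$ is everywhere positive definite.

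### 2.2 Replicator Dynamics

For bounded $L$, the replicator equation started at the prior has the solution

$$\rho^\star_t=e^{-tL}/\langle e^{-tL},1\rangle ,$$

and $\langle L,\rho^\star_t\rangle$ decreases to $L_{\min}$.

### 2.3 Fisher-Rao Natural Gradient Descent

A *trajectory* of FR-NGD is a $C^1$ solution of

$$\mathcal I(\theta)\,\dot\theta=-\nabla_\theta\bar L. \tag{1}$$

For a regular family, each initial point has a unique maximal trajectory. Limits along it are taken at the end of its interval of existence.

Equation (1) is the normal equation of a least-squares problem. This gives the theorem of Raab et al. (2022) in the following form.

**Lemma 1** *(Projection).* Let $q$ be the orthogonal projection of a bounded loss $L$ onto $\mathcal T_\theta$ in $L^2(\rho_\theta)$. Along any trajectory, $\frac{d}{dt}\log\rho=\bar L-q$. Consequently,

$$0\ \ge\ \tfrac{d}{dt}\bar L\ \ge\ -\operatorname{Var}_\rho L,\qquad \|\dot\rho\|_1\le\|L\|_\infty .$$

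**Definition 1.** A regular family is *universal* if, for every bounded loss, $\bar L\to L_{\min}$ along the trajectory from Lebesgue-almost every initial point.

For finite $N$, the softmax family with $N-1$ parameters is universal, since on it (1) is the replicator equation.

### 2.4 Tame Families

An o-minimal structure on the real field is *polynomially bounded* if every definable function of one variable grows at most polynomially. Examples are the semialgebraic sets, and the structure generated by restricted analytic functions and all real powers (Miller, 1994).

**Definition 2.** For finite $N$, a family is *tame* if, after a diffeomorphic change of parameters, it is definable in a polynomially bounded o-minimal structure.

The substitution $x_i=e^{\theta_i}$ shows that every exponential family with its natural parameters is tame. So are finite mixtures of such families, Boltzmann machines with hidden units, and hidden Markov models.

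## 3 Universal Natural Selection

**Theorem 1 (Two Parameters Suffice; Main Result).** *Let $5\le N\le\infty$. There is a regular, real-analytic family with $\Theta=\mathbf R^2$ such that, for every $L\in L^1(\mu)$, FR-NGD satisfies $\bar L\to L_{\min}$ from every initial point outside a countable union of points and smooth curves. If $L$ is bounded, every trajectory exists for all $t\ge0$.*

The proof, in Appendix A.2, makes $\rho_\theta$ a *harmonic* function on a Riemann surface. Every average loss is then harmonic, so the maximum principle removes the local minima of all losses at once.

The difficulty is at infinity, where a trajectory could escape while its loss levels off too high. We shape the surface so that an escaping path must pass through infinitely many *gates*. A gate compares the current distribution $p$ with a candidate $\nu$ and has two exits. One lies at $\nu$, and the other lies a short step from $p$ directly away from $\nu$. If $\nu$ is better than $p$, the second exit is uphill, so a descending path has to accept $\nu$.

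Neither the number two nor the exceptional set can be avoided.

**Proposition 1** *(Sharpness).* If $N\ge3$, no one-parameter family is universal. If $n<N-1$, every parameter value is a rest point for some non-constant bounded loss.

Theorem 1 shows that no smoothness assumption forces more than two parameters. Tameness forces the largest possible number.

**Theorem 2 (No Tame Compression).** *Let $N$ be finite, and consider a tame family whose image has dimension at most $N-2$. There are a non-empty open set of losses, a non-empty open set of initial points, and $c>0$ such that all corresponding trajectories satisfy $\bar L\ge L_{\min}+c$ for as long as they exist. Hence the least number of parameters of a tame universal family is exactly $N-1$.*

The Fisher information may be degenerate here. The proof, in Appendix A.3, finds a longest chain of hypotheses whose probabilities the family can place on independent scales. At least two hypotheses are left over, and the family cannot move freely between them. We hide the optimum among these.

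### 3.1 Applications

Let $\mu$ be Gaussian on $\mathbf R^d$. Theorem 1 gives a single two-parameter family that globally minimizes every continuous function of polynomial growth. On the Rastrigin function, the test problem of Raab et al. (2022), almost every trajectory therefore concentrates at the global minimizer.

Now let $\mathcal H=\{0,1\}^d$. By Theorem 2, a mixture model or Boltzmann machine needs $2^d-1$ parameters for the same guarantee, even if it can approximate every point mass.

### 3.2 Limitations

Theorem 1 concerns dimension, not computational cost. It assumes exact gradients and unlimited precision, and it gives no rate. The parameterization is an immersion but need not be injective. Our immersion argument does not cover $N=4$.

Theorem 2 need not apply to models with nested exponentials, such as a softmax applied to a deep network. We do not know whether it holds in every o-minimal structure.

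## 4 Replicator Trajectories and Bayesian Inference

Inference requires the intermediate states of the replicator dynamics as well as their limit. Two parameters can supply these too.

**Theorem 3 (Tracking).** *Let $N\ge5$, let $\mathcal C\subset L^\infty(\mu)$ be compact, and let $T,\varepsilon>0$. There are a family as in Theorem 1 and an absolutely continuous law for $\theta_0$ such that, for every $L\in\mathcal C$, with probability at least $1-\varepsilon$,*

$$\sup_{0\le t\le T}\|\rho_{\theta_t}-\rho^\star_t\|_1\le\varepsilon
\qquad\text{and}\qquad
\sup_{t\ge0}\big|\langle L,\rho_{\theta_t}-\rho^\star_t\rangle\big|\le\varepsilon .$$

Neither the family nor the initial law depends on $L$, and time is not reparameterized. In the proof, in Appendix A.4, microscopic gates sort trajectories by their loss in negligible time. Each trajectory is then released onto a patch of the surface that nearly contains its replicator orbit.

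For example, suppose that hypotheses and observations range over compact metric spaces, and that the likelihood $h(x)$ is positive and jointly continuous. The losses $L(h)=-\sum_i\log h(x_i)$ of all data sets up to a given size form a compact class, and $\rho^\star_1$ is the posterior. Thus **one unit of time of FR-NGD on a fixed two-parameter family returns the posterior of any such data set**, within $\varepsilon$ and with probability at least $1-\varepsilon$.

## 5 Conclusion

Conjugate natural selection can inherit the global behavior of the replicator equation. The least number of parameters is two for analytic families and $N-1$ for tame ones. Global guarantees for compressed tame models must therefore restrict the loss. We leave open whether a bounded number of parameters can also track losses that vary in time.

## A Deferred Proofs

Appendix A.1 collects the harmonic tools. Appendices A.2, A.3 and A.4 prove Theorems 1, 2 and 3, respectively. Appendix A.3 can be read on its own.

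### A.1 Lemmas on Harmonic Maps (2–5)

Assume $N\ge5$. Let $B_0$ be the mean-zero subspace of $L^\infty(\mu)$, and write $\|\cdot\|$ for the $L^\infty$ norm. Harmonic maps into $L^\infty(\mu)$ obey the Poisson formula. They are therefore real-analytic, and uniform convergence implies local $C^1$ convergence. A harmonic immersion into $\mathcal P$ is a regular family in every chart.

A *region* is the Riemann sphere minus finitely many (at least one) bounded open discs with disjoint closures. We call these discs its *holes*. "Harmonic on a compact set" means harmonic on a neighborhood of it.

**Lemma 2** *(Saddles).* Let $u$ be a non-constant harmonic function on a connected Riemann surface. For the gradient flow of $u$ in any smooth metric, only finitely many orbits converge to a given critical point.

*Proof.* Take a conformal chart centered at the point, followed by a linear change that makes the metric Euclidean there. In polar coordinates,

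$$u=u(0)+r^k\varphi(\alpha)+O(r^{k+1}),$$

where $k\ge2$ and $\varphi$ is a trigonometric polynomial of degree at most $k$ with $2k$ simple zeros. By Rolle's theorem and the degree bound, $\varphi'$ has exactly $2k$ zeros. They are simple, and $\varphi\varphi''<0$ at each.

After division by $r^{k-2}$, the vector field extends smoothly to $r=0$:

$$\dot r=-k\varphi(\alpha)\,r+O(r^2),\qquad \dot\alpha=-\varphi'(\alpha)+O(r).$$

Suppose $r\to0$ along an orbit. A closed arc without zeros of $\varphi'$ can eventually be crossed only in the direction of $-\varphi'$, with speed bounded below. These directions alternate around the circle, so $\alpha$ converges to a zero of $\varphi'$. The corresponding equilibrium has eigenvalues $-k\varphi$ and $-\varphi''$, of opposite signs. It is a hyperbolic saddle and has at most two incoming orbits. ∎

**Lemma 3** *(Generic Immersion).* Let $U$ be harmonic on an open subset $O$ of the sphere. Let $A\subset\mathbf C\setminus O$ be a finite set lying on no circle or line. There are arbitrarily small $c_a\in B_0$ with $\sum_{a\in A} c_a=0$ such that $U+\sum_a c_a\log|z-a|$ is an immersion on $O$.

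*Proof.* Take the $c_a$ in a four-dimensional subspace $E\subseteq B_0$, and compose with a bounded projection onto $E$. The differential of $\log|z-a|$ is $\operatorname{Re}(dz/(z-a))$, and the numbers $1/(z-a)$ are not collinear. At $z=\infty$, in the coordinate $1/z$, the numbers $-a$ play the same role.

At each $z\in O$, the differential of the added term therefore ranges over all of $\operatorname{Hom}(\mathbf R^2,E)$ as $(c_a)$ varies. The maps of rank one and rank zero form submanifolds of codimension three and eight. Since $O$ has dimension two, parametric transversality shows that almost every $(c_a)$ avoids both. ∎

**Lemma 4** *(Gates).* Let $Q$ be $\mathcal P$ or $B_0$, and let $\Phi:Q\to B_0$ be continuous with $p+\Phi(p)\in Q$ for all $p\in Q$. Let $U:K\to Q$ be harmonic on a region $K$.

There is $b\in(0,1]$, equal to $1$ if $Q=B_0$, with the following property. For every $\eta>0$, there are a region $K'$ containing $K$ in its interior and a harmonic immersion $U':K'\to Q$ such that:

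1. $\|U'-U\|_{C^1(K)}\le\eta$.
2. $U'$ is a constant plus $\sum_a F_a\log|z-a|$ with $\sum_aF_a=0$. Here $a$ ranges over the centers of the holes of $K'$, which lie on no circle or line.
3. Every boundary circle $C$ of $K'$ is enclosed by a circle $\Gamma\subset K'$ whose closed disc misses $K$. For some $p\in Q$ and $\sigma\in\{1,-b\}$,

$$\|U'-p\|\le\eta\ \text{ on }\Gamma,\qquad \|U'-p-\sigma\Phi(p)\|\le\eta\ \text{ on }C. \tag{2}$$

*Proof.* Use a cutoff to interpolate between $U$ and a constant. This gives a smooth map $\tilde U$ from the whole sphere to the convex set $Q$ that equals $U$ near $K$. Its range is compact, so we may fix $b$ with $p-b\Phi(p)\in Q$ on that range.

The Laplacian $\Delta\tilde U$ has compact support in the holes and integral zero, and

$$\tilde U(z)=\tilde U(\infty)+\frac1{2\pi}\int\log|z-x|\,\Delta\tilde U(x)\,dx .$$

Fix a compact subset of the holes that has non-empty interior and contains this support. Let $S_j$ be the squares of the grid of side $1/m$ that meet it, and let $x_j$ be their centers. For large $m$, these squares lie in a fixed compact subset of the holes. Put

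$$p_j=\tilde U(x_j),\qquad y_j=x_j+m^{-3},\qquad G_j=\frac1{2\pi}\int_{S_j}\Delta\tilde U ,$$

so that $\sum_jG_j=0$, and define

$$U_m(z)=\tilde U(\infty)+\sum_jG_j\log|z-x_j|+\sum_j\frac{\Phi(p_j)}{\log m}\,\log\frac{|z-y_j|}{|z-x_j|}.$$

Consider the circles

$$\Gamma_j:\ |z-x_j|=m^{-2},\qquad C_j^+:\ |z-x_j|=m^{-4},\qquad C_j^-:\ |z-y_j|=m^{-3-b}.$$

Let $K'$ be the region bounded by all the $C_j^\pm$. The map $U_m$ is harmonic on $K'$, including at infinity.

Fix $z\in K'$, and call $j$ *near* if $|z-x_j|<2/m$. There are $O(1)$ near indices, and the other indices satisfy $\sum_j|z-x_j|^{-1}=O(m^2)$.

Replacing $\log|z-x|$ by $\log|z-x_j|$ in the integral over $S_j$ costs $O(m^{-2}\log m)$ if $j$ is near, and $O(m^{-3}/|z-x_j|)$ otherwise. The first two terms of $U_m$ therefore equal $\tilde U(z)+O(1/m)$.

In the last sum, the $j$th logarithm is $O(m^{-3}/|z-x_j|)$ on and outside $\Gamma_j$. All such terms together contribute $O(1/m)$. The $j$th logarithm equals $\log m+o(1)$ on $C_j^+$ and $-b\log m+o(1)$ on $C_j^-$. Hence, uniformly in $j$,

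$$U_m=\begin{cases}p_j+o(1)&\text{on }\Gamma_j,\\ p_j+\Phi(p_j)+o(1)&\text{on }C_j^+,\\ p_j-b\Phi(p_j)+o(1)&\text{on }C_j^- .\end{cases}$$

Also $U_m\to U$ uniformly near $K$, and so in $C^1(K)$.

If $Q=\mathcal P$, the boundary values of $U_m$ are bounded below by a positive constant for large $m$. The maximum principle, applied to $\langle f,U_m\rangle$ for $f\ge0$, gives $U_m(K')\subset\mathcal P$.

Finally, take $m$ large and apply Lemma 3 with $A=\{x_j,y_j\}_j$ and sufficiently small coefficients. ∎

**Lemma 5** *(Descending Paths).* Let $U_0:K_0\to\mathcal P$ be harmonic on a region. There are a non-compact domain $\Omega\supset K_0$ and a harmonic immersion $U:\Omega\to\mathcal P$, arbitrarily close to $U_0$ in $C^1(K_0)$, with the following property.

Let $L\in L^1(\mu)$ and $u=\langle L,U\rangle$. If $u$ is non-increasing along a path that lies in no compact subset of $\Omega$, then $u\to L_{\min}$ along that path.

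*Proof.* Normalize the functions $\mathbf 1_A+1/l$, where $l\ge1$ is an integer and $A$ ranges over a countable generating algebra. This gives a countable set of *candidates* $\nu\in\mathcal P$. Approximating the sublevel sets of $L$ in measure shows that $\inf_\nu\langle L,\nu\rangle=L_{\min}$ for every integrable $L$. Let $\nu_1,\nu_2,\dots$ list each candidate infinitely often.

Obtain $(K_k,U_k)$ from $(K_{k-1},U_{k-1})$ by Lemma 4 with $\Phi(p)=\nu_k-p$. The constant $b_k$ is known before the tolerance $\eta_k$ is chosen. We may therefore let the tolerances decrease so fast that, for every $k$:

- $\sum_{l\ge k}\eta_l\le b_k/k$;
- every map of unit mass within $\sum_{l>k}\eta_l$ of $U_k$ in $C^1(K_k)$ is an immersion into $\mathcal P$.

We may also make $\sum_l\eta_l$ as small as desired. Then $U=\lim U_k$ is a harmonic immersion of $\Omega=\bigcup_kK_k$ into $\mathcal P$. It satisfies (2) at stage $k$ with tolerance $b_k/k$.

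Suppose that $u$ decreases along the path to a limit $u_\infty>L_{\min}$. Choose a candidate $\nu$ with $g=u_\infty-\langle L,\nu\rangle>0$. Take a large $k$ such that $\nu_k=\nu$ and the path starts in $K_{k-1}$, and put $e=\|L\|_1b_k/k$.

The path leaves $K_k$. It thus meets a boundary circle $C$ of $K_k$, having earlier crossed the enclosing circle $\Gamma$. Let $p$ and $\sigma$ be as in (2).

If $\sigma=1$, then $u\le\langle L,\nu\rangle+e<u_\infty$ on $C$ for large $k$. This is impossible.

If $\sigma=-b_k$, the crossing of $\Gamma$ gives $\langle L,p\rangle\ge u_\infty-e$. Between $\Gamma$ and $C$, the value of $u$ rises by at least

$$b_k\langle L,p-\nu\rangle-2e\ \ge\ b_k\big(g-e-2\|L\|_1/k\big).$$

This is positive for large $k$, which is again impossible. ∎

### A.2 Proof: Two Parameters Suffice

*Proof of Theorem 1.* Apply Lemma 5 to any starting map, for instance a constant. FR-NGD on $\Omega$ is the gradient flow of the harmonic function $u=\langle L,U\rangle$ in the Fisher metric.

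We may assume that $L$ is not constant. Then $u>L_{\min}$ everywhere, because the densities are positive. The function $u$ is not constant, since otherwise Lemma 5, applied to any escaping path, would give $u=L_{\min}$. Its critical points are therefore isolated.

A trajectory that stays in a compact set converges to a critical point. By Lemma 2, such trajectories fill only countably many points and curves. Along every other trajectory, $u\to L_{\min}$ by Lemma 5.

For bounded $L$, Lemma 1 gives

$$\dot u\ \ge\ -\operatorname{Var}_\rho L\ \ge\ -2\|L\|\,(u-L_{\min}).$$

So $u$ cannot tend to $L_{\min}$ in finite time. By Lemma 5, no trajectory escapes in finite time.

By uniformization, the universal cover of $\Omega$ is the plane or the disc. Both are real-analytically diffeomorphic to $\mathbf R^2$. Compose $U$ with the covering map. Since (1) is invariant under local changes of parameters, the new trajectories are the lifts of the old ones. ∎

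*Proof of Proposition 1.* For the first claim, we may take $\Theta$ to be an interval. If the family lies on a line, some non-constant bounded $L$ has constant $\bar L>L_{\min}$.

Otherwise there are $\theta_1<\theta_2<\theta_3$ with affinely independent densities. Choose a bounded $L$ whose average is smaller at $\theta_2$ than at $\theta_1$ and $\theta_3$. Trajectories starting near $\theta_2$ remain in $[\theta_1,\theta_3]$, where $\bar L$ is bounded away from $L_{\min}$.

For the second claim, note that $\dim\mathcal T_\theta<N$. Take a non-zero bounded $L$ orthogonal to $\mathcal T_\theta$ in $L^2(\rho_\theta)$. ∎

### A.3 Proof: No Tame Compression

Fix a polynomially bounded o-minimal structure. We use definable choice, the fact that definable maps do not raise dimension, and the fact that they are $C^1$ outside a nowhere dense definable set. We also use the following result (Miller, 1994; see van den Dries and Miller, 1996).

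> *Uniform asymptotics.* For a definable function $f(t,x)$, there is a finite set of real exponents such that, for each $x$, either $f(t,x)=0$ for all small $t>0$, or $f(t,x)\sim c(x)t^\beta$ as $t\downarrow0$, with $c(x)\ne0$ and $\beta$ in that set.

For integers $M\ge2$, define the decreasing sequence of non-empty open sets

$$W_M=\{x\in(0,1)^k:\ x_k<1/M,\ \ x_l<x_{l+1}^M\text{ for }l<k\}.$$

A property holds *eventually* if it holds on some $W_M$.

**Lemma 6** *(Separated Scales).*

(a) For every definable property of $x$, either it or its negation holds eventually.

(b) Let $f$ be bounded and definable on some $W_M$. There are $f^*\in\mathbf R$ and $\alpha>0$ such that, eventually, $f$ is $C^1$, $|f-f^*|\le x_k^\alpha$, and $|x_l\partial_lf|\le x_k^\alpha$ for all $l$.

*Proof.* (a) Say that a property holds *iteratively* if it holds for all small $x_k$, then all $x_{k-1}$ small enough depending on $x_k$, and so on down to $x_1$. By o-minimality, a definable property or its negation holds iteratively.

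We show by induction on $k$ that "iteratively" implies "eventually". This is clear for $k=1$. For $k>1$, let $\psi(x_2,\dots,x_k)$ be the supremum of the $s\in[0,1]$ such that the property holds for all $x_1\in(0,s)$. Then $\psi>0$ iteratively. Uniform asymptotics gives an integer $p$ with $\psi>x_2^p$ iteratively, and hence eventually. So the property holds on $W_M$ for large $M\ge p$.

(b) By (a), a nowhere dense definable set is eventually avoided, so $f$ is eventually $C^1$. Let $f_0(x_k)$ be the iterated limit of $f$ as $x_1,\dots,x_{k-1}$ tend to zero in that order. It is bounded and definable, so $f_0(t)=f^*+O(t^{2\alpha})$ for some $f^*$ and some $\alpha\in(0,1/2)$. The inequality $|f-f_0(x_k)|<x_k$ holds iteratively, and hence eventually. This gives the first bound.

If a derivative bound fails, then by (a), after a possible change of sign, $x_l\partial_lf>x_k^\alpha$ on some $W_M$.

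For $l<k$, the set $W_M$ contains segments parallel to the $x_l$-axis of arbitrarily large logarithmic length, with $x_k$ fixed. This contradicts boundedness.

For $l=k$, integrate from $t'$ to $t$, take the iterated limit, and let $t'\to0$. This gives $f_0(t)-f^*\ge t^\alpha/\alpha$, contradicting the choice of $\alpha$. ∎

*Proof of Theorem 2.* We may assume that the family itself is definable. Write $\rho=(\rho_1,\dots,\rho_N)$ for the vector of probabilities.

**Step 1: A longest chain.** Given an ordering of the hypotheses and $1\le k<N$, put $R=\{k+1,\dots,N\}$. Let $\pi$ be $\rho$ conditioned on $R$, and let

$$r(\theta)=\Big(\frac{\rho_2}{\rho_1},\dots,\frac{\rho_k}{\rho_{k-1}},\frac{\rho(R)}{\rho_k}\Big).$$

Call this a *chain* of length $k$ if $r(\Theta)$ meets every $W_M$. By Lemma 6(a), $r(\Theta)$ then contains some $W_M$. Comparing dimensions gives $k\le N-2$.

If there is no chain of length one, then $\sup\rho_1<1$, and the losses near $-\mathbf 1_{\{1\}}$ prove the theorem. Otherwise, fix a chain of maximal length over all orderings.

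Since $|R|\ge2$, Lemma 6(a) gives $j\in R$ such that, eventually, the fiber $r^{-1}(x)$ contains a point with $\pi_j\le1/2$.

We claim that for some $\bar y\in(1/2,1)$, eventually no point of the fiber has $\pi_j=\bar y$. Suppose not, and move $j$ to position $k+1$. A point with $\pi_j=\bar y$ then has the ratios

$$\big(r_1,\dots,r_{k-1},\ \bar y\,r_k,\ (1-\bar y)/\bar y\big).$$

Given $M$, choose $\bar y$ with $(1-\bar y)/\bar y<1/M$. Then choose such a point with $r\in W_{M'}$ for large $M'$. Its new ratios lie in the $(k+1)$-dimensional set $W_M$. We obtain a longer chain, which proves the claim.

Apply Lemma 6(b) to

$$Z(x)=\sup\{\pi_j(\theta):\ r(\theta)=x,\ \pi_j(\theta)<\bar y\}.$$

This gives $y^*\le\bar y<1$ with $|Z-y^*|\le x_k^\alpha$ eventually.

**Step 2: Almost tangent vectors.** Write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm on $R$. Consider the numbers $\delta$ such that, for each $l\le k$, some $\tau\in\mathcal T_\theta$ equals $\mathbf 1_{\{i>l\}}$ outside $R$ and has $\|\tau-1\|_\pi\le\delta$. Let $d(\theta)$ be their infimum, capped at $1$. Let $D(x)$ be the supremum of $d$ on $r^{-1}(x)$.

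Choose a definable map $\theta(x)\in r^{-1}(x)$ with $d(\theta(x))\ge D(x)/2$. It is eventually $C^1$. Along it, the vector with entries $x_l\partial_l\log(\rho_i/\rho_1)$ belongs to $\mathcal T_{\theta(x)}$. We have

$$\rho_i/\rho_1=x_1\cdots x_{i-1}\quad(i\le k),\qquad \rho_i/\rho_1=x_1\cdots x_k\,\pi_i\quad(i\in R).$$

So this vector equals $\mathbf 1_{\{i>l\}}$ outside $R$, and its squared distance from $1$ on $R$ is $4\sum_{i\in R}(x_l\partial_l\sqrt{\pi_i})^2$. By Lemma 6(b), after decreasing $\alpha$, we have $D<x_k^\alpha$ eventually.

Fix $M$ so that all the eventual statements above hold on $W_M$, and write $\delta=r_k^\alpha$. Taking linear combinations gives the following whenever $r(\theta)\in W_M$. For every vector $\phi$ that is constant on $R$, there is $\tau_\phi\in\mathcal T_\theta$ with

$$\tau_\phi=\phi\ \text{ outside }R,\qquad \|\tau_\phi-\phi\|_\pi=O(\delta\|\phi\|_\infty).$$

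**Step 3: Equations of motion.** Let $\|L\|_\infty\le2$ and $r(\theta)\in W_M$. Let $q$ be as in Lemma 1, so that $e=L-q$ is orthogonal to $\mathcal T_\theta$ in $L^2(\rho)$. We make four choices of $\phi$.

- Take $\phi=L$ outside $R$ and $\phi=0$ on $R$. Then $\|e\|_{L^2(\rho)}\le\|L-\tau_\phi\|_{L^2(\rho)}$ gives $\|e\|_\pi=O(1)$.
- Take $\phi=\mathbf 1_{\{l\}}$ with $l\le k$. Orthogonality gives $\rho_le_l=O(\delta\rho(R))$, so $e_l=O(\delta)$.
- Take $\phi=\mathbf 1_R$. Orthogonality gives $\mathrm E_\pi e=O(\delta)$.
- Take $\phi=q$ outside $R$ and $\phi=\mathrm E_\pi q$ on $R$. This is bounded by the previous two items. The vector $q-\tau_\phi\in\mathcal T_\theta$ is supported on $R$, so orthogonality gives $\operatorname{Cov}_\pi(e,q)=O(\delta)$.

Put $\ell_l=L_l$ for $l\le k$, and $\ell_{k+1}=G=\mathrm E_\pi L$. Lemma 1 now yields

$$\frac{d}{dt}\log r_l=\ell_l-\ell_{l+1}+O(\delta),\qquad
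\dot G=-\operatorname{Var}_\pi q-\operatorname{Cov}_\pi(e,q)\le O(\delta). \tag{3}$$

**Step 4: The trap.** Let $a_l=4c\,(10M)^{k-l}$ for $l\le k$, and $a_{k+1}=0$. Choose $c>0$ so that $a_1=(1-y^*)/2$. Define

$$L^0_l=-y^*-a_l\quad(l\le k),\qquad L^0_j=-1,\qquad L^0_i=0\quad(i\in R\setminus\{j\}).$$

Take any $L$ with $\|L-L^0\|_\infty<c/4$, so that $|G+\pi_j|<c/4$. Take any initial point with

$$r\in W_M,\qquad r_k<\eta,\qquad y^*-c/4<\pi_j<\bar y.$$

By Step 1, these points form a non-empty open set for every $\eta>0$.

For small $\eta$, we show that the conditions $r\in W_M$, $r_k<\eta$ and $|G+y^*|<c$, which hold initially, persist. While they hold, (3) shows that the rate $\beta_l=-\frac d{dt}\log r_l$ is within $2c$ of $a_l-a_{l+1}$. Hence $\beta_k\ge2c$, and $\beta_l>M\beta_{l+1}$ for $l<k$. So $r_k\le\eta e^{-2ct}$, and each ratio $r_l/r_{l+1}^M$ decreases.

Moreover, $\pi_j$ cannot cross $\bar y$, so $\pi_j\le Z(r)\le y^*+\eta^\alpha$. Combining this with the integrated bound on $\dot G$ gives

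$$-c/4-\eta^\alpha\ \le\ G+y^*\ \le\ c/2+O\big(\eta^\alpha/(\alpha c)\big).$$

For small $\eta$ this implies $|G+y^*|\le3c/4$. None of the three conditions can therefore fail at a first time.

Finally, $\bar L$ is a weighted average of $\ell_1,\dots,\ell_{k+1}$, so $\bar L\ge-y^*-a_1-c/4$. Since $L_{\min}\le-1+c/4$, we conclude that

$$\bar L-L_{\min}\ \ge\ a_1-c/2\ \ge\ c.\qquad∎$$

### A.4 Proof: Tracking

*Proof of Theorem 3.*

**Step 1: Reductions.** By Dini's theorem, we may enlarge $T$ so that $\langle L,\rho^\star_T\rangle\le L_{\min}+\varepsilon/2$ on $\mathcal C$. Both average losses are non-increasing and at least $L_{\min}$. So the second bound follows from the first, applied with a smaller $\varepsilon$.

Center the losses, which changes neither flow. Our initial densities will be within $\varepsilon/2$ of $1$. By the speed bound of Lemma 1, which also holds for $\rho^\star$, losses with $\|L\|\le\varepsilon/(4T)$ need no further argument.

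Rescale the losses with $\|L\|\ge\varepsilon/(4T)$, and adjust $T$ accordingly. It remains to prove the first bound for a compact set $S\subset B_0$ on which $\|L\|_2=1$. By compactness, the $L^2$ and $L^\infty$ topologies agree on $S$.

**Step 2: Patches.** Fix $\hat L\in S$. Its replicator solution extends to a holomorphic map $\gamma(\omega)$ near $[0,T]\subset\mathbf C$, with $\gamma'\ne0$ on that segment. Since $\dim B_0\ge4$, there is $g\in B_0$ that is not a multiple of any $\gamma'(t)$, $t\in[0,T]$. Then

$$\omega\ \mapsto\ \operatorname{Re}\gamma(\omega)+(\operatorname{Im}\omega)\,g$$

is a harmonic immersion into $\mathcal P$ on a thin rectangle around $[0,T]$. The replicator velocity is tangent to it along the segment. By Lemma 1, $\omega_t=t$ is a trajectory for $\hat L$.

Compose with a slightly shrunken Riemann map. We obtain a *patch*: a harmonic immersion $Y$ of the closed unit disc into $\mathcal P$, with $Y(0)=1$, whose interior contains this trajectory.

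Let $X_L$ be the FR-NGD vector field of the patch for the loss $L$, and let $\xi^L_t$ be its integral curve from $0$. By continuous dependence, all $L$ in a neighborhood of $\hat L$ satisfy

$$X_L(0)\ne0,\qquad |\xi^L_t|<1\ \text{ and }\ \|Y(\xi^L_t)-\rho^\star_t\|_1<\varepsilon/2\ \text{ for }t\le T. \tag{4}$$

We then say that the patch *serves* $L$. By the Lebesgue number lemma, there is $\delta>0$ such that each subset of $S$ of $L^2$-diameter at most $\delta$ is served by a single patch.

**Step 3: Sorting.** Put $c=\delta^2/4$. If $L,L'\in S$ and $\|L-L'\|_2\ge\delta$, then $f=L-L'$ satisfies $\langle L,f\rangle>c$ and $\langle L',f\rangle<-c$. By compactness, finitely many $f_1,\dots,f_s\in B_0$, with $s\ge1$, separate all such pairs in this way.

Start from the zero map on a region $K_0$. Apply Lemma 4 successively with $Q=B_0$ and $\Phi\equiv f_1,\dots,f_s$, with total tolerance below $c/4$. We obtain a region $K_s$ and a map $V$ that is a constant plus $\sum_aF_a\log|z-a|$.

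Each center $a$ lies inside one boundary circle from each stage. Let $\sigma_1,\dots,\sigma_s\in\{\pm1\}$ be the signs of these circles, and put

$$S_a=\{L\in S:\ \sigma_l\langle L,f_l\rangle<c\ \text{ for all }l\}.$$

No $f_l$ separates two elements of $S_a$, so $S_a$ has diameter at most $\delta$. Choose a patch $Y_a$ that serves it.

Let $\Sigma$ be the sphere minus the centers. Put $\zeta_a=\kappa/(z-a)$ and

$$\tilde V=V+\sum_a dY_a(0)[\zeta_a].$$

Fix a small $\kappa>0$. Then use Lemma 3 to perturb the $F_a$ slightly, so that $\tilde V$ is an immersion on $\Sigma$. Both changes can be made small enough that $\tilde V$ satisfies (2) at every stage with tolerance below $c/2$.

A path from $K_0$ into the hole around $a$ passes through one gate of each stage. By (2), for $L\in S$:

(∗) If $\langle L,\tilde V\rangle$ is non-increasing along such a path, then $L\in S_a$.

**Step 4: Gluing.** For small $\lambda>0$, define

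$$U^\lambda=1+\lambda V+\sum_a\big(Y_a(\lambda\zeta_a)-1\big)$$

on the region $K^\lambda$ where all $|\lambda\zeta_a|\le1$. This map is harmonic. It takes values in $\mathcal P$, because $\lambda V=O(\lambda\log(1/\lambda))$ and, at each point, all but one of the summands are $O(\lambda)$. As $\lambda\to0$,

$$(U^\lambda-1)/\lambda\to\tilde V\quad\text{in }C^1\text{ on compact subsets of }\Sigma. \tag{5}$$

Inside the hole of $K_s$ around $a$, use the coordinate $\xi=\lambda\zeta_a$. There $U^\lambda-Y_a(\xi)$ equals $\lambda F_a\log|z-a|$ plus a term whose value and $z$-derivative are $O(\lambda)$. Since $|dz/d\xi|=|z-a|/|\xi|$, we have, uniformly,

$$U^\lambda-Y_a=o(1),\qquad d_\xi U^\lambda-dY_a=O(\lambda/|\xi|). \tag{6}$$

Apply Lemma 5 to $(K^\lambda,U^\lambda)$ with an error so small that (5) and (6) remain true. Keep the name $U^\lambda$ for the result. By Appendix A.2, it yields a family as in Theorem 1.

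Draw the initial point uniformly from a fixed disc in $K_0$. Lift this law to $\mathbf R^2$ by a local section of the covering map.

**Step 5: Convergence.** Let $\lambda_n\to0$, and let $L_n\to L$ in $S$. We show that, for almost every initial point, the trajectory for $(U^{\lambda_n},L_n)$ satisfies the first bound for all large $n$. By dominated convergence and compactness of $S$, the failure probability then tends to zero uniformly on $S$ as $\lambda\to0$. This will prove the theorem.

Rescale time by $t=\lambda_n\tau$. By (5), the vector fields converge locally uniformly on $\Sigma$ to the negative gradient of $\tilde u=\langle L,\tilde V\rangle$, in the metric that $\tilde V$ induces from $L^2(\mu)$. Near a center $a$, in the coordinate $\zeta=\zeta_a$, this limiting field is

$$v+O(1/|\zeta|),\qquad\text{where }v=X_L(0)\text{ for the patch }Y_a .$$

The harmonic function $\tilde u$ is not constant. Otherwise (∗) and (4) would give $v\ne0$, while the field would vanish.

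By Lemma 2, almost every limiting trajectory therefore lies in no compact subset of $\Sigma$. Fix such a trajectory. It comes arbitrarily close to some center $a$. By (∗), the patch $Y_a$ serves $L$, and in particular $v\ne0$.

By (6), for $R$ large and independent of $n$, the actual flow on $R\lambda_n\le|\xi|\le1$ is

$$\dot\xi=X_L(\xi)+O(\lambda_n/|\xi|)+o(1). \tag{7}$$

Enlarge $R$ so that $\{|\zeta|\ge R\}$ lies in the hole, and so that the errors $O(1/|\zeta|)$ and $O(\lambda_n/|\xi|)$ above are at most $|v|/10$ there.

Let $\tau_0$ be the first time at which the limiting trajectory has $|\zeta|=10R$. Since its last visit to $|\zeta|=R$, its velocity has stayed within $|v|/10$ of $v$. So the component of $\zeta$ in the direction of $v$ exceeds $3R$ at time $\tau_0$. For large $n$, at time $t_n=\lambda_n\tau_0$, the actual trajectory thus has $|\xi|=O(\lambda_n)$, and the same component of $\xi$ exceeds $2R\lambda_n$.

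In a fixed small disc around $\xi=0$, the velocity (7) is within $|v|/2$ of $v$. Hence, for a fixed small $h>0$,

$$|\xi_t|\ \ge\ 2R\lambda_n+(t-t_n)|v|/2\qquad(t_n\le t\le h).$$

The error terms in (7) therefore have integral $o(1)$ over $[t_n,h]$. Grönwall's inequality gives $\xi_t-\xi^L_t\to0$ uniformly on that interval.

On $[h,T]$, the curve $\xi^L_t$ stays in a compact subset of the punctured open disc, since the loss strictly decreases along it. The errors in (7) are uniformly $o(1)$ near that set. So the convergence extends to $[t_n,T]$.

Before time $t_n$, both the actual density and the replicator solution equal $1+O(\lambda_n)$. After it, we use (4), (6), and the continuity of $\rho^\star$ in the loss. Together these bound the $L^1$ distance by $\varepsilon$ on all of $[0,T]$ for large $n$. ∎
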